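# How Much Overlap Does Cyclic Federated Averaging Need? A Tight Trade-off and a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In cyclic federated learning, a server visits a fixed list of client groups again and again. We determine how much federated averaging (FedAvg) can gain when each of $M$ clients may join $r$ groups of size $b$, where $2\le b\le M/4$. We assume exact local gradients, smooth losses with Lipschitz Hessians, a Polyak–Łojasiewicz objective, and a cycle chosen independently of the data. We study the leading term of the worst-case error after $T$ rounds, as $T\to\infty$.

Let $r_*=\max\{b,M/b\}$. Disjoint groups give error of order $(M/b)^2/T^2$. For $2\le r\le r_*/256$, the optimal order is
$$\frac{1}{r\min\{r,b\}\,T^2},$$
whatever the number of clients. The lower bound persists if $M/32$ clients may join arbitrarily many groups. With groups of exactly $b$ clients, the $T^{-2}$ term cannot vanish while $r<r_*$. It can be removed once $r\ge4r_*$, which leaves error $O(T^{-4})$.

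The lower bounds hold for all $M$ and $b$ in the stated range. The constructions take $M$ and $b$ to be powers of two. They use plain averaging, at most two local steps, and no stored state.

## Chapter 1. Introduction

FedAvg [2] trains a shared model by repeatedly sending it to a group of clients and averaging the models they return. When devices must be scheduled, the groups are often visited in a fixed cycle. With $K$ disjoint groups, the known error bound after $T$ rounds is of order $K^2/T^2$, up to logarithms [3]. It deteriorates as the population grows.

### 1.1 Motivation

Agrawal [1] proposed letting clients belong to several groups, and asked two questions. The first is whether such a client should split its data among its groups (Q1). The second is how many groups it should join (Q2). That thesis evaluates an upper bound on four group structures. Comparing upper bounds does not reveal the best structure, or how much overlap could gain.

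Two effects bias cyclic FedAvg: groups act at different times, and clients drift apart during local training. These effects can cancel. Local drift, however, only couples a client with itself, whereas a group couples every pair of its members. The extent of the cancellation therefore depends on which clients meet.

### 1.2 Contribution

Under the assumptions of Chapter 4, we answer (Q2) for the leading term of the error.

- **A lower bound.** For $2\le r\le r_*/256$, no choice of groups, order or positive local steps improves on $1/(r\min\{r,b\}T^2)$ by more than a constant factor.
- **A matching construction.** For $M$ and $b$ powers of two, this order is attained. At an equal number of rounds and uploads, it improves on disjoint groups by a factor of order $(M/b)^2\,r\min\{r,b\}$.
- **A threshold.** For the same $M$ and $b$, and groups of exactly $b$ clients, the least overlap that removes the $T^{-2}$ term lies between $r_*$ and $4r_*$. In particular, it is at least $\sqrt M$.

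The bounds also match in their dependence on smoothness, the Polyak–Łojasiewicz (PL) constant and heterogeneity. For (Q1), we show that if every client splits its data, the gain is lost in the worst case.

## Chapter 2. Related Work

Cho et al. [3] analyzed cyclic participation with disjoint groups under the PL condition. With one local step, this is the incremental gradient method. Lower bounds for that method at constant step size appear in [4, 5]. These results correspond to our case $r=1$.

Rajput et al. [6] showed on quadratics that following each pass by its reversal reduces the leading term to order $1/T^2$. This corresponds to $r=2$, and we use their mirrored order, which goes back to Strang splitting [7]. Gradient-dependent orderings reach the same order in low dimension [8]. At constant step size, no reordering of fixed components does better [9]. We pass below this level by changing the composition of the groups.

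Backward error analysis has identified the first-order effects of minibatch steps [10] and of local steps [11], and their opposite signs are visible in [11]. First-order bias has been removed by extrapolating between runs [12]. Shaw and Whalley [13] removed it by combining a mirrored order with momentum, and obtained mean-square bias of fourth order in the step size. Control variates are another remedy [14]. All three approaches store additional vectors. We do not claim the exponent four as a new phenomenon. Our subject is the amount of overlap needed to reduce or remove the bias, for which we know of no earlier tight bounds.

Our lower bounds adapt Fisher's inequality, through Bose's rank argument [15], and the principle behind the Alon–Boppana bound [16]. The constructions use the connection between hashing and designs [17], 2-lifts [18], and the theorem of Marcus, Spielman and Srivastava [19]. The repeated halving in Lemma 5 is a known way of applying that theorem [20].

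## Chapter 3. Proposed Methodology

### 3.1 Problem Formulation

The objective is $F=\frac1M\sum_{m=1}^M F_m$. A **plan** consists of groups $\sigma(1),\dots,\sigma(K)\subseteq[M]$ and, for each $m\in\sigma(k)$, a nonempty finite list of positive numbers $h_{m,k,1},h_{m,k,2},\dots$.

Cycle $i$ has a step size $\eta_i>0$. In its $k$-th round, each $m\in\sigma(k)$ starts from the server model and takes gradient steps on $F_m$ of sizes $\eta_ih_{m,k,1},\eta_ih_{m,k,2},\dots$. The server replaces its model by the average of the results. We write $w_I$ for the model after $I$ cycles, that is, after $T=KI$ rounds.

The weights of a client and of a round are
$$a_{m,k}=\frac1{|\sigma(k)|}\sum_e h_{m,k,e},\qquad \gamma_k=\sum_m a_{m,k},$$
with $a_{m,k}=0$ for $m\notin\sigma(k)$. As in the analysis of [1], all clients receive the same total weight. We require $\sum_k a_{m,k}=1/M$, so that $\sum_k\gamma_k=1$.

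A plan has **width $b$** if $|\sigma(k)|\le2b$ and $a_{m,k}\le\gamma_k/b$ for all $m,k$. This allows $b$ equally weighted members together with up to $b$ lighter ones, such as the shared clients of [1]. A plan is **$b$-uniform** if each group has exactly $b$ members, all using the same local steps.

Let $A=(a_{m,k})$, and let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\mathbf 1^\perp$. Define
$$d_m=\sum_{k:\,m\in\sigma(k)}\frac{2}{|\sigma(k)|}\sum_{e<e'}h_{m,k,e}h_{m,k,e'}\ \ge0,\qquad C_{mm'}=\sum_{j<k}a_{m,k}a_{m',j}+\frac{d_m}{2}1[m=m'].$$
The entry $C_{mm'}$ measures how much the steps of client $m'$ displace the points at which client $m$ computes gradients. Directly from the definitions,
$$C+C^\top=M^{-2}\mathbf 1\mathbf 1^\top-W,\qquad W:=AA^\top-\operatorname{diag}(d).\tag{3.1}$$
For $m\ne m'$, the entry $W_{mm'}$ is positive if the two clients share a group, and zero otherwise. We measure $C$ by
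$$\beta=\max_{u,v\in[-1,1]^M}u^\top\Pi C\Pi v,\qquad \bar\beta=M\|C\Pi\|.$$
Vector norms are Euclidean and matrix norms are spectral.

### 3.2 Building a Cycle from Partitions

A **family** is a list of $N$ partitions of $[M]$ into blocks of size $b$, with positive probabilities $p_1,\dots,p_N$ summing to one. Its **meeting matrix** $G$ has as entry $G_{mm'}$ the probability that $m$ and $m'$ lie in the same block. In particular, $G_{mm}=1$.

**Algorithm 1: Mirrored cycle**

*Input:* a family with $b\ge2$, and a number $\nu\in[0,1]$.

1. Set $\omega_j=\sqrt{p_j}/\sum_l\sqrt{p_l}$. Choose $\vartheta\in[0,\frac12]$ with $2b\vartheta(1-\vartheta)=\nu$.
2. List all blocks of all partitions, and append the same list in reverse. These are the groups.
3. For a block of partition $j$, set $\gamma=b\omega_j/(2M)$. Give each member the local steps $\vartheta\gamma$ and $(1-\vartheta)\gamma$, omitting the first if $\nu=0$.

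The result is a $b$-uniform plan with $K=2NM/b$. Each client belongs to $2N$ groups.

## Chapter 4. Theoretical Analysis of Overlapping Groups

### 4.1 Convergence Theorem

**Assumption 1.** Each $F_m$ is $L$-smooth and has a $\rho$-Lipschitz Hessian.

**Assumption 2.** The function $F$ attains its minimum $F^*$, and $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

**Assumption 3.** At every minimizer $w^*$ of $F$, we have $\|\nabla F_m(w^*)\|\le\zeta$ for all $m$.

Compared with [1], we add the condition on the Hessians and bound gradients only at minimizers. Fix $\mu,\zeta>0$, $\rho\ge0$ and $\kappa=L/\mu\ge4$. The **error constant** of a plan is
$$\mathcal E=\frac{\mu^3}{L^2\zeta^2}\ \inf_{(\eta_i)}\ \sup\ \limsup_{I\to\infty}\ T^2\big(F(w_I)-F^*\big).$$
The infimum is over all bounded positive sequences. The supremum is over all initial points and all problems, in any dimension, satisfying Assumptions 1–3.

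**Theorem 1.** *There are absolute constants $c_1,c_2>0$ for which the following holds. Let $2\le b\le M/4$ and $r_*=\max\{b,M/b\}$. Put*
$$\Phi(1)=(M/b)^2,\qquad \Phi(r)=\frac1{r\min\{r,b\}}\quad(r\ge2).$$

*(a) Suppose $r=1$ or $2\le r\le r_*/256$. Every plan of width $b$ in which all but at most $M/32$ clients belong to at most $r$ groups has $\mathcal E\ge c_1\Phi(r)$.*

*(b) Suppose $M$ and $b$ are powers of two. For every $r\ge1$, some $b$-uniform plan with at most two local steps and at most $r$ groups per client has $\mathcal E\le c_2\Phi(r)$.*

*(c) If moreover $r\ge4r_*$, the plan in (b) can be chosen with $\mathcal E=0$. With the step sizes of Lemma 1, it gives $F(w_I)-F^*=O(T^{-4})$.*

*(d) Every plan with groups of exactly $b$ clients and $\mathcal E=0$ has $K\ge2(M-b)$ groups, and some client belongs to at least $r_*$ of them.*

We first prove seven lemmas. Lemmas 1 and 2 relate $\mathcal E$ to the matrix $C$. Lemmas 3–6 supply the constructions, and Lemma 7 supplies the obstruction.

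**Lemma 1.** *Let Assumptions 1–3 hold, and run a $b$-uniform plan with $\eta_i=10/(\mu(i+i_0))$, where $i_0=40\kappa^2$. With $\Gamma=L^2\zeta+\rho\zeta^2$,*
$$F(w_I)-F^*\le\Big(\frac{i_0}{I+i_0}\Big)^5\big(F(w_0)-F^*\big)+\frac{10}\mu\Big(\frac{10L\zeta\bar\beta}{\mu I}+\frac{200\,\Gamma}{\mu^2I^2}\Big)^2.\tag{4.1}$$
*In particular, $\mathcal E\le1000(K\bar\beta)^2$.*

*Proof.* Consider one cycle from $w$ with step size $\eta\le1/(4\kappa L)$. Index its gradient evaluations by $t$. Evaluation $t$ is made by client $m_t$ at a point $z_t$. Let $h_t$ be its local step and $\tau_t=h_t/b$. Then
$$z_t=w-\eta\sum_sP_{ts}\nabla F_{m_s}(z_s),\qquad w^+=w-\eta\sum_t\tau_t\nabla F_{m_t}(z_t).$$
Here $P_{ts}=\tau_s$ if $s$ lies in an earlier round, $P_{ts}=h_s$ if $s$ is an earlier step of the same client in the same round, and $P_{ts}=0$ otherwise. Each row of $P$ sums to at most one. Moreover, $C_{mm'}$ is the sum of $\tau_tP_{ts}$ over all $t,s$ with $m_t=m$ and $m_s=m'$.

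The PL condition implies $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$ for a nearest minimizer $w^*$ [21]. Hence $\|w-w^*\|\le\|\nabla F(w)\|/\mu$. Put $g_m=\nabla F_m(w^*)$. Then $\sum_m g_m=0$ and $\|\nabla F_m(w)-g_m\|\le\kappa\|\nabla F(w)\|$.

Let $x_t=\sum_sP_{ts}g_{m_s}$ and $\delta=\max_t\|z_t-w+\eta x_t\|$. Since $\|x_t\|\le\zeta$,
$$\delta\le\eta\big(\kappa\|\nabla F(w)\|+L\eta\zeta+L\delta\big),\qquad\text{so}\qquad L\delta\le\tfrac13\|\nabla F(w)\|+\tfrac43\eta^2L^2\zeta .$$
With $H_m=\nabla^2F_m(w)$, Taylor's theorem gives
$$\|\nabla F_{m_t}(z_t)-\nabla F_{m_t}(w)+\eta H_{m_t}x_t\|\le L\delta+\tfrac12\rho\eta^2\zeta^2 .$$
For every unit vector $y$,
$$\Big\langle y,\sum_t\tau_tH_{m_t}x_t\Big\rangle=\sum_{m,m'}(C\Pi)_{mm'}\langle H_my,g_{m'}\rangle\le\bar\beta L\zeta .$$
Thus $w^+=w-\eta(\nabla F(w)+e)$, where
$$\|e\|\le\tfrac13\|\nabla F(w)\|+\varepsilon(\eta),\qquad \varepsilon(\eta)=\bar\beta L\zeta\eta+2\Gamma\eta^2.$$
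Smoothness gives $F(w^+)\le F(w)-\frac\eta2\|\nabla F(w)\|^2+\frac\eta2\|e\|^2$. By Assumption 2, the gaps $\Delta_i=F(w_i)-F^*$ therefore satisfy
$$\Delta_i\le(1-\mu\eta_i/2)\Delta_{i-1}+\eta_i\varepsilon(\eta_i)^2 .$$
Put $n=i+i_0$. Since $n^5(1-5/n)\le(n-1)^5$,
$$n^5\Delta_i\le(n-1)^5\Delta_{i-1}+\frac{10}{\mu}\big(n^2\varepsilon(\eta_i)\big)^2.$$
The last term is nondecreasing in $i$. Summing over $i\le I$ proves (4.1). ∎

**Lemma 2.** *Every plan has $\mathcal E\ge2^{-15}(K\beta)^2$.*

*Proof.* Assume $\beta>0$, and let $u,v$ attain it. After negating both if necessary, $\mathbf 1^\top C\Pi v\ge0$. Set $H=\mu\mathbf 1+\frac L8\Pi u$ and $g=\frac\zeta4\Pi v$. For each $\lambda\in[1,2]$, the one-dimensional losses
$$F_m(w)=\lambda\big(\tfrac12H_mw^2+g_mw\big)$$
satisfy Assumptions 1–3, and $F(w)=\lambda\mu w^2/2$. A cycle maps $w$ to $\phi(\lambda\eta)w+\psi(\lambda\eta)$, where $\phi$ and $\psi$ are polynomials. Expanding the steps gives
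$$\phi(x)=1-\mu x+O(x^2),\qquad \psi(x)=\xi x^2+O(x^3),\qquad \xi=H^\top Cg\ge L\zeta\beta/32 .$$

Fix a bounded positive sequence $(\eta_i)$. If it has a limit point $\eta_*>0$, choose $\lambda$ with $\psi(\lambda\eta_*)\ne0$. Then $w_i$ cannot tend to zero, so the limit superior is infinite.

Otherwise $\eta_i\to0$. Choose $\lambda$ so that no $\phi(\lambda\eta_i)$ vanishes. Beyond some index $i_1$, the numbers $x=\lambda\eta_i$ satisfy $\phi(x)\ge1-2\mu x\ge\frac12$ and $\psi(x)\ge\xi x^2/2$. Choose $w_0$ so that $w_{i_1}=1$. Minimizing over $x$ shows, for $i>i_1$, that
$$w_i\ge\max\{w_{i-1}/2,\ w_{i-1}-2\mu^2w_{i-1}^2/\xi\}.$$
Hence $1/w_i-1/w_{i-1}\le4\mu^2/\xi$. It follows that $\liminf I^2F(w_I)\ge\xi^2/(32\mu^3)$, as required. ∎

**Lemma 3.** *The plan of Algorithm 1 satisfies*
$$K\bar\beta\le\frac{N\max_jp_j}{2b}\,\|(G-\nu\,\mathrm{Id})\Pi\|.$$

*Proof.* Put $S=\sum_j\sqrt{p_j}$, so that $S^2\ge1/\max_jp_j$. Each block of partition $j$ occurs twice, with weight $\omega_j/(2M)$ per member. Therefore
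$$AA^\top=\frac{G}{2M^2S^2},\qquad d_m=\frac{\nu}{2M^2S^2}.$$
The mirrored order makes $C$ symmetric. By (3.1), $C\Pi=-(G-\nu\,\mathrm{Id})\Pi/(4M^2S^2)$. Now use $K=2NM/b$. ∎

We thus want every pair of clients to meet with nearly the same probability. Exact designs with equal probabilities are subject to divisibility conditions. Unequal probabilities avoid these, through a recursion that follows Euclid's algorithm.

**Lemma 4.** *Let $s,t\ge0$ be integers. On $2^{s+t}$ points there is a family of at most $2^{\max\{s,t\}+1}$ partitions, with blocks of size $2^s$, in which all pairs of distinct points meet with the same probability.*

*Proof.* We use induction on $s+t$. If $s=0$ or $t=0$, one partition suffices.

Otherwise let $\mathbb F$ be the field of order $2^{\max\{s,t\}}$. Identify the points with $X\times Y$, where $X\subseteq\mathbb F$ has $2^s$ elements and $Y=\mathbb F_2^t$. Call a pair of distinct points *vertical* if their first coordinates agree.

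Fix an additive surjection $\varphi:\mathbb F\to Y$. For uniformly chosen $\alpha\in\mathbb F$, partition the points by the value of $y+\varphi(\alpha x)$. The blocks have size $2^s$. In this first family, vertical pairs never meet, and all other pairs meet with probability $2^{-t}$.

We build a second family that favors vertical pairs.

- If $s\ge t$, take the family on $X$ with parameters $(s-t,t)$, and multiply each block by $Y$. Vertical pairs always meet. All other pairs meet with a common probability less than one.
- If $s<t$, take the family on $Y$ with parameters $(s,t-s)$, and copy it onto every set $\{x\}\times Y$. Vertical pairs meet with a common positive probability. Other pairs never meet.

A suitable mixture of the two families equalizes the two probabilities. The first family has $2^{\max\{s,t\}}$ partitions. The second has at most that many, because it is a single partition when $s=t$, and its larger parameter is below $\max\{s,t\}$ otherwise. ∎

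For smaller overlap we use the following result [19, Theorem 1.4]. Suppose independent, finitely supported random vectors satisfy $\sum_i\mathbb E\,v_iv_i^\top=\Lambda\,\mathrm{Id}$ and $\mathbb E\|v_i\|^2\le\epsilon$. Then some outcome has
$$\Big\|\sum_iv_iv_i^\top\Big\|\le(\sqrt\Lambda+\sqrt\epsilon)^2.\tag{4.2}$$

**Lemma 5.** *Let each $v_i$ be uniform on a list of $2^J$ vectors of squared norm at most $\epsilon$, and suppose $\sum_i\mathbb E\,v_iv_i^\top=\mathrm{Id}$. One can select a vector from each list so that*
$$\Big\|\sum_iv_iv_i^\top-\mathrm{Id}\Big\|\le10\sqrt\epsilon+25\epsilon.$$

*Proof.* First consider pairs $(x_l,y_l)$ of vectors of squared norm at most $\delta$, with $S=\sum_l(x_lx_l^\top+y_ly_l^\top)\preceq\Lambda\,\mathrm{Id}$. Order each pair at random as $(z_l,z_l')$, and form $\sqrt2\,(z_l,\pm z_l')$ with an independent random sign. These vectors have squared norm at most $4\delta$, and their second moments sum to $S\oplus S$.

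Add deterministic vectors of squared norm at most $4\delta$ to raise this sum to $\Lambda\,\mathrm{Id}$, and apply (4.2). Put $S'=2\sum_lz_lz_l^\top$, and note that $2\sum_lz_l'z_l'^\top=2S-S'$. The two diagonal blocks give
$$\pm(S'-S)\preceq(\Lambda'-\Lambda)\,\mathrm{Id},\qquad \sqrt{\Lambda'}=\sqrt\Lambda+2\sqrt\delta .$$
In particular, $S'\preceq\Lambda'\,\mathrm{Id}$.

Now scale all listed vectors by $2^{-J/2}$, and start with $\Lambda=1$. Pair the vectors within each list, keep one from each pair as above, and multiply the survivors by $\sqrt2$. Do this $J$ times. The successive values of $\delta$ are $2^{-J}\epsilon,\dots,\epsilon/2$, so the final $\sqrt\Lambda$ is at most $1+5\sqrt\epsilon$. The errors telescope to at most $(1+5\sqrt\epsilon)^2-1$. ∎

**Lemma 6.** *Let $2\le b\le M$ be powers of two, and let $n\ge1$ be an integer. There are a family with $N\le2n$ and $\max_jp_j\le1/n$, and a number $\nu\in[0,1]$, such that*
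$$\|(G-\nu\,\mathrm{Id})\Pi\|\le10\sqrt{b/n}+25\,b/n.\tag{4.3}$$

*Proof.* We start with $M_0\le M$ clients.

If $n<2b$, take $M_0=b$ and $n$ equally likely copies of the one-block partition. Then $\|(G-\mathrm{Id})\Pi\|=1\le2b/n$.

If $n\ge2b$, let $M_0$ be the largest power of two not exceeding $\min\{M,nb/2\}$. Lemma 4 gives at most $n$ partitions with
$$G=(1-\lambda)\,\mathrm{Id}+\lambda\mathbf 1\mathbf 1^\top,\qquad \lambda=\frac{b-1}{M_0-1}.$$
Replace partition $j$ by $\lceil np_j\rceil$ copies that share its probability equally. There are now at most $2n$ partitions, each of probability at most $1/n$. If $M_0=M$, we finish with $\nu=1-\lambda$. Otherwise $M_0>nb/4$, so $\|(G-\mathrm{Id})\Pi\|=\lambda\le4/n\le2b/n$.

It remains to double the number of clients while preserving (4.3) with $\nu=1$. Replace client $m$ by $(m,1)$ and $(m,-1)$. For each block $\sigma$ of each partition, choose signs $\chi\in\{\pm1\}^\sigma$. Replace the block by $\{(m,\chi_m):m\in\sigma\}$ and $\{(m,-\chi_m):m\in\sigma\}$.

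On vectors that are even in the new coordinate, the new meeting matrix acts as the old one. On odd vectors it acts as $\sum_j\sum_\sigma p_j\chi\chi^\top$, where each $\chi$ is extended by zeros. For uniformly random signs, this sum has expectation $\mathrm{Id}$, and $\|\sqrt{p_j}\chi\|^2\le b/n$. Lemma 5 supplies signs that preserve (4.3). ∎

For the lower bound, put $Z=\Pi W\Pi=-\Pi(C+C^\top)\Pi$. Since $W$ is symmetric, there is a vector $s$ with
$$W_{mm'}=Z_{mm'}+s_m+s_{m'}.\tag{4.4}$$
Grothendieck's inequality states that the maximum of a real bilinear form over $[-1,1]^M\times[-1,1]^M$ grows by a factor less than two when the scalars are replaced by vectors of norm at most one [22]. Hence $|\sum Z_{mm'}\langle u_m,v_{m'}\rangle|\le4\beta$ for all such vectors.

We use two consequences. Taking the $v_{m'}$ to be basis vectors and $u_m$ to be the normalized row $Z_m$ gives
$$\sum_m\|Z_m\|\le4\beta.\tag{4.5}$$
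Taking $u_m=v_m$, with $\|v_m\|\le1$ and $\sum_mv_m=0$, gives
$$\Big|\sum_k\Big\|\sum_ma_{m,k}v_m\Big\|^2-\sum_md_m\|v_m\|^2\Big|\le4\beta.\tag{4.6}$$

**Lemma 7.** *Consider a plan of width $b$, where $2\le b\le M/4$. Suppose at least $15M/16$ clients belong to at most $r'$ groups each, for a real number $r'\ge1$.*

*(i) If $r'\le b/256$, then $\beta\ge b/(6000\,Mr'^2)$.*

*(ii) If $r'\le M/(256b)$, then $\beta\ge\sqrt b/(900\,Mr'^{3/2})$.*

*Proof.* Let $U$ be any set of $n\ge7M/8$ of these clients, and put $\gamma_k^U=\sum_{m\in U}a_{m,k}$. Call round $k$ *typical* if $\gamma_k^U\ge\frac34\gamma_k$.

Clients outside $U$ have total weight at most $1/8$, so typical rounds have total weight at least $1/2$. A typical round contains at least $3b/4$ members of $U$, so there are at most $4Mr'/(3b)$ such rounds. By Cauchy–Schwarz,
$$\sum_{k\text{ typical}}(\gamma_k^U)^2\ge\Big(\frac38\Big)^2\frac{3b}{4Mr'}\ge\frac b{10Mr'}.\tag{4.7}$$

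(i) Here $M\ge1024$. We first bound the local drift terms $d_m$.

Fewer than $M/64$ rounds have $\gamma_k>64/M$. Let $R$ be the orthogonal projection onto the vectors perpendicular to $\mathbf 1$ and to the columns of $A$ for these rounds. The squared norms of the remaining columns sum to at most $64/(Mb)$, since column $k$ has squared norm at most $\gamma_k^2/b$. Applying (4.6) to the rows of $R$ gives
$$\sum_md_mR_{mm}\le4\beta+\frac{64}{Mb}.$$
Also $\sum_m(1-R_{mm})\le M/64+1\le M/32$, so at most $M/16$ clients have $R_{mm}<\frac12$. We can therefore choose $U$ to avoid them. Then
$$\sum_{m\in U}d_m\le8\beta+\frac{128}{Mb}.\tag{4.8}$$

Let $y_m\in\{0,1\}^K$ indicate the groups of client $m$, and let $\bar y$ be the mean of these vectors over $U$. Set $v_m=(y_m-\bar y)/(2\sqrt{r'})$ on $U$, and $v_m=0$ elsewhere. These vectors are admissible in (4.6). For $m\in\sigma(k)\cap U$, the $k$-th coordinate of $v_m$ is at least
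$$\frac{1-2b/n}{2\sqrt{r'}}\ge\frac1{5\sqrt{r'}}.$$
Combining (4.6), (4.7) and (4.8),
$$\frac b{250Mr'^2}\le12\beta+\frac{128}{Mb}\le12\beta+\frac b{512Mr'^2}.$$
This proves (i).

(ii) In a typical round, $\sum_{m\in U}a_{m,k}^2\le\gamma_k^U\gamma_k/b\le\frac23(\gamma_k^U)^2$. Thus (4.7) gives
$$\sum_{m\ne m'\in U}W_{mm'}\ge\frac b{30Mr'}.\tag{4.9}$$

We now bound this sum from above. A client in $U$ shares a group with at most $D=2br'\le n/4$ clients, counting itself. For every other client $m'$, (4.4) gives $Z_{mm'}=-(s_m+s_{m'})$.

Let $\bar s$ be a median of $s$ on $U$. For each $m\in U$, at least $n/4$ of these other clients have $s_{m'}\ge\bar s$, and at least $n/4$ have $s_{m'}\le\bar s$. On one of the two sets, $|Z_{mm'}|\ge|s_m+\bar s|$. Hence $|s_m+\bar s|\le2\|Z_m\|/\sqrt n$, and (4.5) yields
$$\sum_{m\in U}|s_m+\bar s|\le8\beta/\sqrt n.$$
At least $n/2$ of the terms are at least $2|\bar s|$. Therefore $n|\bar s|\le8\beta/\sqrt n$, and so $\sum_{m\in U}|s_m|\le16\beta/\sqrt n$.

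Summing (4.4) over the pairs that share a group,
$$\sum_{m\ne m'\in U}W_{mm'}\le\sqrt D\sum_m\|Z_m\|+2D\sum_{m\in U}|s_m|\le20\sqrt D\,\beta.$$
Together with (4.9), this proves (ii). ∎

**Proof of Theorem 1.**

(a) First let $r\ge2$, and set $r'=\min\{r,64bK/M\}$. The total number of memberships lies between $M$ and $2bK$. Hence $r'\ge1$, and at most $M/32$ clients belong to more than $64bK/M$ groups. Lemma 7 therefore applies.

If $r'\le b/256$, use part (i). Otherwise $r_*=M/b$ and $b\le256\min\{r',b\}$, and we use part (ii). Since $K\ge Mr'/(64b)$, both cases give
$$K\beta\ge\frac{c}{\sqrt{r'\min\{r',b\}}}\ge c\sqrt{\Phi(r)}$$
for an absolute constant $c>0$. Lemma 2 completes this case.

Now let $r=1$. Sort the $n\ge31M/32$ clients that belong to a single group by the round in which they act. Let $\ell=\lfloor(n-2b)/4\rfloor$. The integer $n-2b$ is at least $15M/32>3$, so $\ell\ge M/20$.

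Let $X_1,X_2$ be the first two sets of $\ell$ consecutive clients, and $X_3,X_4$ the last two. At least $2b$ clients lie between $X_2$ and $X_3$, so every member of $X_2$ acts strictly before every member of $X_3$. For distinct clients in the list, $C_{mm'}$ equals $M^{-2}$ if $m'$ acts strictly before $m$, and zero otherwise. Consequently,
$$\beta\ge(\mathbf 1_{X_3}-\mathbf 1_{X_1})^\top C(\mathbf 1_{X_2}-\mathbf 1_{X_4})=\frac{\ell^2}{M^2}\ge\frac1{400}.$$
Since $K\ge M/(2b)$, Lemma 2 gives the claim.

(b) For $r=1$, use disjoint groups and one local step. The entries of $C$ lie in $[0,M^{-2}]$, so $K\bar\beta\le M/b$.

For $r=2,3$, apply Algorithm 1 to a single partition with $\nu=0$. Lemma 3 gives $K\bar\beta\le\frac12$.

For $r\ge4$, apply it to the family of Lemma 6 with $n=\lfloor r/4\rfloor$. Each client belongs to at most $4n\le r$ groups, and Lemma 3 gives
$$K\bar\beta\le\frac{10}{\sqrt{nb}}+\frac{25}n.$$
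In each case, Lemma 1 gives $\mathcal E\le c_2\Phi(r)$.

(c) Apply Algorithm 1 to the family of Lemma 4, with $\nu=(M-b)/(M-1)$. Each client belongs to at most $4r_*$ groups. Since $(G-\nu\,\mathrm{Id})\Pi=0$, we have $\bar\beta=0$, and (4.1) gives the claim.

(d) Lemma 2 forces $\beta=0$, so $\Pi C\Pi=0$ and $Z=0$.

By (4.4), $s_m+s_{m'}=W_{mm'}\ge0$ for all $m\ne m'$. Thus at most one entry of $s$ is negative. Some two clients share a group, so some $s_m$ is positive. That client shares a group with at least $M-2$ others, and hence belongs to at least $(M-2)/(b-1)\ge M/b$ groups.

Next, $Z=0$ gives
$$\|A^\top v\|^2=\sum_md_mv_m^2\qquad(v\perp\mathbf 1).$$
Taking $v$ to be a difference of two basis vectors shows that all clients with $d_m=0$ have the same row in $A$. They lie in a common group, so there are at most $b$ of them. The kernel of $A^\top$ in $\mathbf 1^\perp$ is supported on these clients, and so has dimension at most $b-1$. Therefore $V=A^\top(\mathbf 1^\perp)\subseteq\mathbb R^K$ has dimension at least $M-b$.

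Write $C-C^\top=A\Omega A^\top$, where $\Omega_{kj}=\operatorname{sign}(k-j)$. Since $\Pi C\Pi=0$, the spaces $V$ and $\Omega V$ are orthogonal. The rows of $A$ have equal sums, so every $y\in V$ has coordinate sum zero. For such $y$,
$$(\Omega y)_k=y_k+2\sum_{j<k}y_j.$$
This map is triangular with unit diagonal, so $\Omega$ is injective on $V$. It follows that $K\ge2\dim V\ge2(M-b)$. The average number of groups per client is then $Kb/M\ge b$, which completes the proof. ∎

### 4.2 Impact of Participation Strategies

We compare five strategies, with $2\le b\le M/4$ throughout. The upper bounds assume that $M$ and $b$ are powers of two.

**Scenario A: a few shared clients.** At most $M/32$ clients join several groups, and all others join one. Theorem 1(a) gives $\mathcal E\ge c_1(M/b)^2$. With the weights used in the analysis of [1], this covers its Scenarios 2 and 4 whenever $K\ge6$ and $M\ge K^2$. To apply the bound there, give every portion of a shared client's data the same loss.

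**Scenario B: overlap with data splitting.** Each client joins $r$ groups of size $b$ and uses a different, equally weighted portion of its data in each. Impose Assumptions 1–3 on the losses of these portions. The portions then act as $Mr$ clients, each in a single group. Theorem 1(a) gives $\mathcal E\ge c_1(Mr/b)^2$. This bound concerns worst-case splits.

**Scenario C: full data and one local step.** For every $r\ge2$, the optimal error constant has order $1/\min\{r,b\}^2$.

For the upper bound, use the plans of Theorem 1(b) with $\nu=0$. This adds at most $1/b$ to the bound on $K\bar\beta$.

For the lower bound, note that $d=0$. Applying (4.6) to the rows of $\Pi$ gives
$$4\beta\ge\sum_k\gamma_k^2\Big(\frac1{2b}-\frac1M\Big)\ge\frac1{4bK}.$$
With Lemma 2, this settles $r>b/256$. Theorem 1(a) settles smaller $r$.

**Scenarios D and E: full data and local training.** These are the ranges below and above the threshold in Theorem 1.

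| Scenario | Groups per client | Best error constant |
|---|---|---|
| A: a few shared clients | one, except for $M/32$ clients | $\Theta((M/b)^2)$ |
| B: data splitting | $r$ | $\Omega((Mr/b)^2)$ |
| C: one local step | $r\ge2$ | $\Theta(1/\min\{r,b\}^2)$ |
| D: local training | $2\le r\le r_*/256$ | $\Theta(1/(r\min\{r,b\}))$ |
| E: local training | $r\ge4r_*$ | $0$ |

*Table 4.1: The coefficient of $L^2\zeta^2/(\mu^3T^2)$ in the worst-case error.*

Three observations follow.

1. **Overlap must be widespread.** A few well-connected clients change the error constant by at most a constant factor.
2. **Local steps extend the benefit of overlap.** With one local step, the gain stops when $r$ reaches order $b$. With two, it continues until the leading term disappears.
3. **Two local steps suffice.** In the range of Theorem 1(a), longer local training improves the error constant by at most a constant factor.

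## Chapter 5. Conclusion

Under Assumptions 1–3, the leading error of cyclic FedAvg is governed by the order of the groups and by how evenly pairs of clients meet. For $M$ and $b$ powers of two with $2\le b\le M/4$, the optimal error constant has order $1/(r\min\{r,b\})$ when $2\le r\le r_*/256$. With groups of exactly $b$ clients, the overlap needed to make it zero lies within a factor of four of $\max\{b,M/b\}$. This requirement is smallest when groups have about $\sqrt M$ members.

## Chapter 6. Future Scope

1. **The transition.** We have not determined the order of the optimal error constant for $r_*/256<r<4r_*$.
2. **General sizes.** Our constructions require powers of two. Other population and group sizes would need new weighted designs.
3. **Short runs and noise.** The bound (4.1) holds at every horizon, but we prove tightness only for its leading term. Short runs and stochastic local gradients may favor other groups.
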